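# On second order minimax estimation of invariant density for a diffusion with nonsmooth trend

Claude

*Autonomous unpublished manuscript*

**Summary:** A stationary diffusion $dX_t=S(X_t)\,dt+dW_t$ is observed continuously up to time $T$. Dalalyan and Kutoyants showed that Sobolev smoothness $k>1$ of the invariant density allows one to reduce the integrated squared error of the local time estimator by order $T^{-2k/(2k-1)}$. We ask how much can be gained without smoothness. The trend $S$ is measurable, satisfies $|S(x)|\le C_*(1+|x|)^\nu$, and points inwards with strength at least $\gamma_*\in(0,C_*)$ outside a fixed interval. We prove that the second order minimax risk is equivalent to $-\Pi T^{-2}$ times $\log^3T$ if $\nu>1/2$, times $\log^3T\log\log T$ if $\nu=1/2$, and times $(\log T)^{(4+\nu)/(1+\nu)}$ if $0\le\nu<1/2$. The constant $\Pi$ is expressed through a limit of Dirichlet eigenvalues. For $\nu\ge1/2$ it is an explicit multiple of the small ball constant of the Brownian sheet. We also find the constant when a strictly feasible Sobolev constraint of the critical order $k=1$ is added. A nonlinear estimator attains the bound, whereas estimators affine in the local time miss even the rate.

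*Key words and phrases:* ergodic diffusion, invariant density, second order minimax, Dirichlet eigenvalue, small ball probability

## 1 Introduction

**The model.** We observe a stationary solution of
$$dX_t=S(X_t)\,dt+dW_t,\qquad 0\le t\le T,$$
with unknown trend $S$. The function to be estimated is the invariant density
$$f_S=\frac{e^{U_S}}{\int e^{U_S}},\qquad U_S(x)=2\int_0^xS .$$
Let $F_S$ be its distribution function and $L_t(x)$ the local time of $X$. The norm $\|\cdot\|$ and the product $\langle\cdot,\cdot\rangle$ are those of $L^2(\mathbb R)$. Denote by $\psi(y)\in L^2(\mathbb R)$ the function
$$x\mapsto\psi_x(y)=2f_S(x)\,\frac{F_S(y)-1\{y>x\}}{f_S(y)} .$$
The local time estimator $f_T^\circ=L_T/T$ is first order efficient. Its risk is equivalent to $\mathcal R(S)/T$, where $\mathcal R(S)=\int\|\psi(y)\|^2f_S(y)\,dy$; see Kutoyants [12]. Following Dalalyan and Kutoyants [8], we compare estimators by their second order risk
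$$\mathcal R_T(\hat f_T,S)=\mathbb E_S\|\hat f_T-f_S\|^2-T^{-1}\mathcal R(S).$$

**Second order minimax approach.** Golubev and Levit [11] developed this approach for the distribution function of independent data. For diffusions, [8] shows that on Sobolev balls of integer smoothness $k>1$ the minimax value of $\mathcal R_T$ is negative and of order $T^{-2k/(2k-1)}$. The estimator used there is linear in the local time, and the constant given there explodes as $k\downarrow1$. Later work treats sharp adaptive estimation of the trend [7], first order efficiency in the uniform norm [1], and discrete observations [3, 6]. We know of no second order result for the invariant density at $k=1$ or without a smoothness constraint.

Besides the Sobolev condition, the parameter set of [8] contains a sign condition and a growth condition on $S$, introduced for technical reasons. Our question is how much these two conditions are worth by themselves.

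**The parameter set.** Fix $A_*>0$, $C_*>\gamma_*>0$ and $\nu\ge0$. Let $\Sigma$ be the set of Borel functions $S$ such that
$$|S(x)|\le C_*(1+|x|)^\nu\ \text{ for all }x,\qquad \operatorname{sgn}(x)S(x)\le-\gamma_*\ \text{ for }|x|>A_* .$$
We write these conditions as $a\le S\le b$. The width $w=b-a$ equals $2C_*(1+|x|)^\nu$ on $[-A_*,A_*]$ and $C_*(1+|x|)^\nu-\gamma_*$ elsewhere.

To cover the case $k=1$, fix $f_*$ with $f_*'\in L^2$ and put
$$\Sigma_R=\{S\in\Sigma:\ \|f_S'-f_*'\|^2\le R\},\qquad 0<R\le\infty .$$
We call $R$ *admissible* if this inequality is strict for some $S\in\Sigma$. In particular $R=\infty$ is admissible, and $\Sigma_\infty=\Sigma$.

**The result.** Throughout, $N\ge2$ is a power of two and $Ju(x)=\int_{-\infty}^xu$. Divide an interval $B$ into $N$ equal cells. Let $V_N(B)\subset L^2$ be the space of functions that vanish outside $B$, are constant on the cells, and have integral zero. For $p,q>0$ and a function $\varphi$ on this Euclidean space, set
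$$K_N(B;p,q)=\{\theta\in V_N(B):-p<\theta<q\},\qquad \mathcal E(\varphi)=\int\|J\nabla\varphi(\theta)\|^2\,d\theta .$$
Let $\lambda_N(p,q)$ be the infimum of $\mathcal E(\varphi)$ over $\varphi\in C_c^\infty(K_N((0,1);p,q))$ with $\int\varphi^2=1$. This is the principal Dirichlet eigenvalue of $-\mathcal A$, where $\mathcal A=\sum\langle Je_l,Je_m\rangle\partial_l\partial_m$ in any orthonormal basis $(e_l)$. By scaling, the eigenvalue for a general $B$ is $|B|\lambda_N(p,q)$.

Lemma 5.3 shows that
$$\kappa(p,q)=4\lim_{N\to\infty}\frac{\lambda_N(p,q)}{\log^3N}\tag{1.1}$$
exists in $(0,\infty)$. It also identifies $\kappa_0=\kappa(1,1)$ with the small ball constant of the Brownian sheet $\mathbb W$:
$$-\log\mathbb P\Big(\sup_{[0,1]^2}|\mathbb W|\le\varepsilon\Big)\sim\kappa_0\,\varepsilon^{-2}\log^3(1/\varepsilon),\qquad\varepsilon\to0 .\tag{1.2}$$
We put $\kappa(p,q)=\infty$ if $pq=0$. Theorems 3.1 and 4.1 state that, for every admissible $R$,
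$$\inf_{\hat f_T}\sup_{S\in\Sigma_R}\mathcal R_T(\hat f_T,S)\sim-\Pi(R)\,\frac{g(\log T)}{T^2},\tag{1.3}$$
with $g$ and $\Pi(R)\in(0,\infty)$ given in the following table.

| Growth | $g(\ell)$ | $\Pi(R)$ |
|---|---|---|
| $\nu>1/2$ | $\ell^3$ | $4\inf_{S\in\Sigma_R}\int\kappa(S-a,b-S)\,dx$, equal to $16\kappa_0\int w^{-2}$ if $R=\infty$ |
| $\nu=1/2$ | $\ell^3\log\ell$ | $64\kappa_0/(3C_*^2)$ |
| $0<\nu<1/2$ | $\ell^{(4+\nu)/(1+\nu)}$ | $8\inf_{0<s(y)<C_*y^\nu}\int_0^\infty\kappa(s,C_*y^\nu-s)\big(1-2\int_0^ys\big)_+^3\,dy$ |
| $\nu=0$ | $\ell^4$ | $\inf_{\gamma_*<s<C_*}\kappa(s-\gamma_*,C_*-s)/s$ |

Thus the growth exponent, which does not enter the result of [8], now determines the rate. For comparison, the second order risk of $f_T^\circ$ lies in $[-CT^{-2},0]$ (Lemma 5.2). Estimators affine in $f_T^\circ$ fall short of the gain (1.3) by at least a factor of order $\log T$ (Proposition 4.2).

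**The methodology.** In fixed dimension, the link between second order minimaxity and Dirichlet eigenvalues is due to Levit [13] and Bickel [4]. Here the dimension is almost $T$ and the observations are dependent. The lower bound uses the van Trees inequality with parameter-dependent weights, as in Gill and Levit [10].

For the upper bound we stop observing each point of the state space when its local time reaches a fixed level. This produces exactly Gaussian statistics. They are functionals of the white noise used by Aïdékon, Hu and Shi [2] to represent the Ray–Knight theorems, and they resemble the sequential estimators of [9]. We derive for them an exact identity of Stein's type [17].

The positivity of $\kappa$ comes from Talagrand's small ball theorem [18]. The existence of (1.1) comes from subadditivity, a familiar device for small ball constants [14], applied here across dyadic scales.

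Section 2 explains the result informally. Sections 3 and 4 contain the two bounds, and Section 5 the lemmas they use.

**Notation.** We often write $f=f_S$, and put $\Psi u=\int\psi(y)u(y)\,dy$. Unless stated otherwise, $c,C>0$ depend only on $\Sigma$ and on the parameters shown as subscripts. For an interval $I$ let $w_I=\inf_Iw$. Note that $1+|S|\le Cw$.

Given $\delta\le1$ with $A_*/\delta$ an integer, the *blocks* are the intervals $(m\delta,(m+1)\delta)$, $m\in\mathbb Z$. On a block $B$ the functions $a,b,w$ vary by at most $C\delta w_B$. A bar denotes averaging over each block. Let $A$ be the smallest multiple of $\delta$ above $\gamma_*^{-1}\log T$, and $\mathcal B$ the set of blocks in $[-A,A]$. Every $S\in\Sigma$ has the form $a+wr$ with $0\le r\le1$, and we regularise it by
$$S^\eta=a+w\big[(1-\eta)\bar r+\eta/2\big],\qquad 0<\eta<1/2 .$$

## 2 Heuristical explanation

Near a point $x$, the path shows $S$ in white noise of variance $(Tf(x))^{-1}$. A rapidly oscillating change $u$ of the trend changes the density by about $2fJu$. In the theory of Levit and Bickel, the gain from a constraint is four times the principal eigenvalue, multiplied by the loss weight and the squared noise variance. Per unit length this gives
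$$4\lambda_N\cdot4f(x)^2\cdot(Tf(x))^{-2}=16\lambda_N/T^2 .$$
The density cancels. It enters only through the number $N\approx Tf(x)$ of cells on which $S$ can be resolved.

There are $n=\log_2N$ dyadic scales, and they must share the room between $a$ and $b$. If each takes a fraction $1/n$, each contributes order $n^2$ to the eigenvalue. This explains the cube in (1.1) and suggests the gain $4T^{-2}\Phi_R(\log T)$, where (with $0\cdot\infty=0$)
$$\Phi(S,\ell)=\int\kappa(S-a,b-S)\,(\ell+U_S)_+^3\,dx,\qquad\Phi_R(\ell)=\inf_{S\in\Sigma_R}\Phi(S,\ell).\tag{2.1}$$

If $\nu>1/2$, then $w^{-2}$ is integrable and a bounded region dominates. Otherwise the gain comes from the far tails, where the least favourable trend is a compromise. A steep trend shortens the range that the process visits. However, it also lies close to the edge of the band, where the constraint is most informative. Lemma 5.5 evaluates this compromise and shows that $4\Phi_R(\ell)\sim\Pi(R)g(\ell)$.

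Only the definition (2.1) from this section is used below.

## 3 Lower bound

**Theorem 3.1** *For every admissible $R$,*
$$\liminf_{T\to\infty}\frac{T^2}{g(\log T)}\inf_{\hat f_T}\sup_{S\in\Sigma_R}\mathcal R_T(\hat f_T,S)\ge-\Pi(R).$$

**Proof:** Fix an admissible $R'<R$, or $R'=\infty$ if $R=\infty$. Take $\eta$ so small that $\sqrt{R'}+\omega(\eta)\le\sqrt R$, with $\omega$ from Lemma 5.4. Put $\ell=\frac{1+\eta}{1-\eta}\log T$ and choose $S=a+wr\in\Sigma_{R'}$ with $\Phi(S,\ell)\le\Phi_{R'}(\ell)+1$. We use blocks of length $\delta\asymp(\log T)^{-3/2}$.

*The prior.* For $B\in\mathcal B$ let $u_B=\inf_BU_S$. Let $N_B$ be the smallest power of two above $\max(\log T,\ T^{1+\eta}e^{(1-\eta)u_B})$, and set
$$p_B=w_B\big[(1-\eta)\bar r_B+\eta/4\big],\qquad q_B=w_B\big[(1-\eta)(1-\bar r_B)+\eta/4\big].$$
Consider the trends $S_\theta=S^\eta+\theta$. The function $\theta$ vanishes outside $[-A,A]$ and equals $\mu_B+\theta_B$ on $B$, with $\mu_B\in\mathbb R$ and $\theta_B\in V_{N_B}(B)$.

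Under the prior density $\pi$ all these components are independent. The variable $\mu_B$ has a smooth density supported in $(-\eta w_B/8,\eta w_B/8)$, with Fisher information at most $C_\eta$. The variable $\theta_B$ has density $\varphi_B^2$, where $\varphi_B\in C_c^\infty(K_{N_B}(B;p_B,q_B))$ is the rescaled function of Lemma 5.3(b).

On the support of $\pi$ we have $a\le S_\theta\le b$ and $\|\theta_B\|\le o(1)w_B\delta^{1/2}$. For large $T$, Lemmas 5.4 and 5.1(a) therefore give
$$S_\theta\in\Sigma_R,\qquad \sup_Bf_{S_\theta}\le Ce^{(1-\eta)u_B}\le CN_BT^{-1-\eta}.\tag{3.1}$$
The monotonicity, homogeneity and convexity of $\kappa$ yield
$$\delta\,\kappa(p_B,q_B)\le\frac{1+o(1)}{(1-\eta)^2}\int_B\kappa(S-a,b-S)\,dx .$$
Also $\kappa(p_B,q_B)\le C_\eta w_B^{-2}$ and $\log^3N_B\le(1+o(1))[(\log\log T)^3+(1-\eta)^3(\ell+u_B)_+^3]$. Consequently
$$\mathcal E(\varphi_B)\le C_\eta\delta w_B^{-2}\log^3T,\qquad\sum_B\mathcal E(\varphi_B)\le\big(\tfrac14+o(1)\big)\Phi(S,\ell)+O(\log^2T).\tag{3.2}$$

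*The van Trees inequality.* From now on $f,\psi,\Psi$ refer to $S_\theta$, and $\mathbb E$ includes integration over $\pi$. Let $(e_j)$ be the normalised indicators of all cells, $\partial_j$ the derivative in direction $e_j$, and $v_j=\Psi e_j$. The function $\tilde\psi(y)=\sum_jv_je_j(y)$ is the cell average of $\psi$ on $[-A,A]$ and is zero elsewhere.

The Girsanov likelihood $p_\theta$ is smooth in $\theta$, and $\partial_j\log p_\theta=\partial_j\log f(X_0)+\int_0^Te_j(X_t)\,dW_t$. Define
$$\Xi=\sum_jv_j\,\partial_j\log p_\theta,\qquad\Delta=\pi^{-1}\sum_j\partial_j(\pi v_j).$$
By Lemma 5.1(d), $\Xi$ is the sum of $\int_0^T\tilde\psi(X_t)\,dW_t$ and the centred version of $2\int_0^{X_0}\tilde\psi$. These two terms are orthogonal. Given $\theta$, the variable $\Xi$ is centred and
$$\mathbb E_\theta\|\Xi\|^2\le T\int\|\tilde\psi\|^2f+C,\qquad\sum_j\langle\partial_jf,v_j\rangle=\int\langle\psi,\tilde\psi\rangle f .\tag{3.3}$$

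For an estimator with finite Bayes risk, integration by parts in $\theta$ gives $\mathbb E\langle\hat f_T-f,\Xi+\Delta\rangle=\mathbb E\sum_j\langle\partial_jf,v_j\rangle$. Expanding $\mathbb E\|\hat f_T-f-(\Xi+\Delta)/T\|^2\ge0$ and using (3.3), we obtain
$$T^2\sup_{\Sigma_R}\mathcal R_T(\hat f_T,\cdot)\ge-T\,\mathbb E\int\|\psi-\tilde\psi\|^2f-C-\mathbb E\|\Delta\|^2 .\tag{3.4}$$
On $B$ we have $\|\psi-\tilde\psi\|^2\le Cw_B^2/N_B$ by Lemma 5.1(c). Moreover $\int_{|y|>A}f\le CT^{-2}$. By (3.1), the first term on the right of (3.4) tends to zero.

*The term $\Delta$.* Write $\Delta=\sum_B\Delta_B$, grouping the cells by blocks. Let $B\ne B'$. Since $\pi$ is a product over blocks, two integrations by parts give
$$\mathbb E\langle\Delta_B,\Delta_{B'}\rangle=\mathbb E\sum_{j\in B,\,l\in B'}\langle\partial_lv_j,\partial_jv_l\rangle .$$
Lemma 5.1(d) gives $\|\partial_lv_j\|\le C\int|e_l|\int|e_j|$. The last display is thus $O(\delta^2)$, and all these cross terms together are $O(A^2)$.

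Within one block,
$$\Delta_B=\sum_{j\in B}\partial_jv_j+\frac{\partial\log\pi}{\partial\mu_B}\,\Psi(\delta^{-1}1_B)+\frac{2\Psi\nabla\varphi_B}{\varphi_B}.$$
The first two terms have mean square at most $C_\eta$. By Lemma 5.1(c), the third has root mean square at most $(4+C\delta^{1/2}w_B)\mathcal E(\varphi_B)^{1/2}$. Minkowski's inequality and (3.2) give
$$\Big(\sum_B\mathbb E\|\Delta_B\|^2\Big)^{1/2}\le4\Big(\sum_B\mathcal E(\varphi_B)\Big)^{1/2}+C_\eta\big(A/\delta+A\delta\log^3T\big)^{1/2}.$$
The last term is $O(\log^{5/4}T)$, whereas $\Phi_{R'}(\ell)\ge c\log^3T$ by Lemma 5.5. Hence $\mathbb E\|\Delta\|^2\le(4+o(1))\Phi_{R'}(\ell)$.

Insert this in (3.4), apply Lemma 5.5, and let $\eta\to0$ and then $R'\uparrow R$. $\square$

## 4 Estimator

Fix $0<\varepsilon<1/100$ and take $\delta\asymp(\log T)^{-2\nu-1}$, so that $\delta^{1/2}\max_{B\in\mathcal B}w_B\to0$. For a level $\tau\ge1$ and a bounded compactly supported function $u$, define
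$$Y_\tau^t(u)=\frac1\tau\int_0^tu(X_s)\,1\{L_s(X_s)<\tau\}\,dX_s .\tag{4.1}$$
The estimator uses $t=T$. In the proof we compare it with $t=\infty$, for which (4.1) is exactly Gaussian with mean $\langle u,S\rangle$.

*Pilot statistics.* Let $\tau_0=T^\varepsilon$ and $m_B=Y^T_{\tau_0}(\delta^{-1}1_B)$. Let $x_B$ be the endpoint of $B$ nearest to the origin, and put
$$\hat U_B=2\delta\operatorname{sgn}(x_B)\sum_{B'\text{ between }0\text{ and }x_B}m_{B'} .$$
These statistics estimate $\bar S_B$ and $U_S(x_B)$.

*Local corrections.* Let $a_B=\inf_Ba$ and $b_B=\sup_Bb$. An *index* is a triple $\alpha=(B,i,j)\in\mathcal B\times\mathbb Z^2$ such that
$$s:=i\varepsilon w_B\in[a_B-2\varepsilon w_B,\ b_B+2\varepsilon w_B],\qquad4\le j\le2/\varepsilon .$$
There are at most $C_\varepsilon$ indices per block. To $\alpha$ we attach the smallest power of two $N\ge T^{(j-3)\varepsilon}$ and the numbers
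$$\tau=T^{(j-2)\varepsilon},\qquad p=s-a_B+4\varepsilon w_B,\qquad q=b_B-s+4\varepsilon w_B .$$
Let $(e_l)$ be an orthonormal basis of $V_N(B)$ and $Y_\alpha=\sum_lY_\tau^T(e_l)e_l$. Let $\varphi_\alpha>0$ be the principal Dirichlet eigenfunction of $-\mathcal A$ on $K_N(B;p,q)$.

Fix a smooth function $h:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $y\in V_N(B)$ with cell values $y_I$, put
$$\zeta_\alpha(y)=\prod_Ih\Big(\frac{y_I+p}{\varepsilon w_B}\Big)h\Big(\frac{q-y_I}{\varepsilon w_B}\Big),\qquad G_\alpha=4\beta\,\zeta_\alpha\,J\nabla\log\varphi_\alpha,\qquad\beta=\frac{1-\varepsilon}{1+2\varepsilon}.$$
Extended by zero, $G_\alpha$ is smooth and compactly supported. Its values are functions supported in $B$.

*Weights.* Fix $\sigma\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\sigma(\cdot-i)^2=1$, and set
$$\sigma_\alpha=\sigma\Big(\frac{m_B}{\varepsilon w_B}-i\Big)\,\sigma\Big(\frac{\log T+\hat U_B}{\varepsilon\log T}-j\Big).$$
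The estimator is
$$\hat f_T^*=f_T^\circ+\frac1T\sum_\alpha\sigma_\alpha^2\,G_\alpha(Y_\alpha).\tag{4.2}$$

**Theorem 4.1** *There is a choice $\varepsilon=\varepsilon_T\to0$, depending only on $\Sigma$, such that for every $f_*$ and every admissible $R$,*
$$\lim_{T\to\infty}\frac{T^2}{g(\log T)}\sup_{S\in\Sigma_R}\mathcal R_T(\hat f_T^*,S)=-\Pi(R).$$

**Proof:** First keep $\varepsilon$ fixed. Let $M_T=\int_0^T\psi(X_t)\,dW_t$. Corrections on different blocks are orthogonal, and the weights $\sigma_\alpha^2$ of one block sum to at most one. Lemma 5.2 therefore gives
$$T^2\mathcal R_T(\hat f_T^*,S)\le\sum_\alpha\mathbb E\,\sigma_\alpha^2\big[2\langle G_\alpha,M_T\rangle+(1+\varepsilon)\|G_\alpha\|^2\big]+C_\varepsilon .\tag{4.3}$$

Call a quantity *negligible* if it is $O(T^{-n})$ for every $n$, uniformly in $S\in\Sigma$ and in the indices. By Lemma 5.7, $G_\alpha$ and its derivative are bounded by a power of $T$. Events of negligible probability may thus be discarded.

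Put $\rho_\tau=\min(1,L_T/\tau)$. By (5.1) and Markov's inequality,
$$\mathbb E(1-\rho_\tau(x))\ \text{ is negligible if }\ |x|\le A\ \text{ and }\ Tf(x)\ge cT^{\varepsilon/2}\tau .\tag{4.4}$$

*Reduction to Gaussian statistics.* Call $\alpha$ *relevant* if $Te^{U_S(x_B)}\ge T^{(j-3/2)\varepsilon}$. Suppose that it is not, and that $x_B\ge0$; the other case is symmetric. Let $x^*\in[0,x_B]$ be the first point at which $Te^{U_S}\le T^{(j-3/2)\varepsilon}$.

By Lemma 5.6, $\hat U_B$ equals $2\int_0^{x_B}S\rho_{\tau_0}$ plus a martingale with bracket at most $4A/\tau_0$. The integral over $[x^*,x_B]$ is at most $C$ by the sign condition, and (4.4) applies on $[0,x^*)$. Hence $\hat U_B\le U_S(x^*)+C$ outside an event of negligible probability. This forces $\sigma_\alpha=0$, so we may restrict (4.3) to relevant indices.

For a relevant index, Lemma 5.1(a) shows that (4.4) applies on $B$ and between $0$ and $B$, with both levels $\tau$ and $\tau_0$. By (5.2), replacing $Y^T$ by $Y^\infty$ in $\sigma_\alpha$ and $Y_\alpha$ changes (4.3) by a negligible amount. We make this replacement.

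Now $Y_\alpha$ is the projection of $S$ on $V_N(B)$ plus Gaussian noise. The cell values of the noise have variance at most $N/(\delta\tau)\le2T^{-\varepsilon}/\delta$. Outside an event of negligible probability, all these cell values, all $m_B-\bar S_B$ and all $\hat U_B-U_S(x_B)$ are at most $T^{-\varepsilon/4}$ in absolute value. We call this the good event.

*The Stein identity.* Apply (5.3) to the coordinates of $\sigma_\alpha^2G_\alpha$ in an orthonormal basis of $JV_N(B)$. This gives
$$\mathbb E\,\sigma_\alpha^2\langle G_\alpha,M_T\rangle=\mathbb E\,\sigma_\alpha^2\sum_l\langle\partial_lG_\alpha,\Psi(e_l\rho_\tau)\rangle+2\,\mathbb E\,\sigma_\alpha\sum_{B'}\frac{\partial\sigma_\alpha}{\partial m_{B'}}\langle G_\alpha,\Psi(\delta^{-1}1_{B'}\rho_{\tau_0})\rangle .$$
By (4.4), $\rho_\tau$ may be replaced by $1$ in the first term.

In the second term, the function $\Psi(\delta^{-1}1_{B'}\rho_{\tau_0})$ is bounded pointwise by $C$. Also $\sum_{B'}|\partial\sigma_\alpha/\partial m_{B'}|\le C_\varepsilon$, because $A\le C\log T$. This term is therefore at most
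$$C_\varepsilon\delta^{1/2}\,\mathbb E|\sigma_\alpha|\|G_\alpha\|\le\tfrac\varepsilon2\,\mathbb E\,\sigma_\alpha^2\|G_\alpha\|^2+C_\varepsilon\delta .$$
It follows that
$$T^2\mathcal R_T(\hat f^*_T,S)\le\sum_{\alpha\text{ relevant}}\mathbb E\,\sigma_\alpha^2Q_\alpha+C_\varepsilon\log T,\qquad Q_\alpha=2\sum_l\langle\partial_lG_\alpha,\Psi e_l\rangle+(1+2\varepsilon)\|G_\alpha\|^2 .\tag{4.5}$$

*The eigenvalue equation.* On the good event, $\sigma_\alpha\ne0$ implies $|s-\bar S_B|\le\varepsilon w_B+o(1)$. The projection of $S$ has cell values in $[a_B-\bar S_B,\ b_B-\bar S_B]$. Hence $\zeta_\alpha=1$ near $Y_\alpha$.

The function $v=\log\varphi_\alpha$ is concave (see the results quoted before Lemma 5.3) and satisfies
$$\mathcal Av+\|J\nabla v\|^2=-\delta\lambda_N(p,q).$$
The sum over $l$ in $Q_\alpha$ is a trace, so we may evaluate it in an eigenbasis of the Hessian of $v$. The eigenvalues are nonpositive. For large $T$, Lemma 5.1(c) gives $\langle Je,\Psi e\rangle\ge2(1-\varepsilon)\|Je\|^2$ for all $e\in V_N(B)$. Together with Lemma 5.3(a), this yields
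$$Q_\alpha\le16\beta(1-\varepsilon)\big(\mathcal Av+\|J\nabla v\|^2\big)\le-4(1-4\varepsilon)\,\delta\,\kappa(p,q)\log^3N .\tag{4.6}$$

*Summation.* Put $\eta=12\varepsilon$. Consider a block on which $(1-5\varepsilon)\log T+U_S$ is somewhere positive; it belongs to $\mathcal B$. On the good event, every pair $(i,j)\in\mathbb Z^2$ with nonzero weight gives a relevant index. The weights of this block therefore sum to one. For these indices and all $x\in B$,
$$\log N\ge(1-5\varepsilon)\log T+U_S(x),\qquad p\le w(x)(\bar r_B+6\varepsilon)\le\frac{S^\eta(x)-a(x)}{1-\eta},$$
and similarly $q\le(b(x)-S^\eta(x))/(1-\eta)$. The other blocks contribute nonpositive terms by (4.6).

By Lemma 5.4, for large $T$,
$$(1-2\eta)\log T+U_{S^\eta}\le(1-\eta)\big[(1-5\varepsilon)\log T+U_S\big].$$
Thus (4.5) and (4.6) give, for $T\ge T_0(\varepsilon)$ and all $S\in\Sigma$,
$$T^2\mathcal R_T(\hat f_T^*,S)\le-4(1-3\eta)\,\Phi\big(S^\eta,(1-2\eta)\log T\big)+C_\varepsilon\log T .$$

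Let $\varepsilon_T\to0$ so slowly that $T\ge T_0(\varepsilon_T)$ and $C_{\varepsilon_T}\le\log T$. Take any $R'>R$, or $R'=\infty$ if $R=\infty$. For large $T$, Lemma 5.4 gives $S^\eta\in\Sigma_{R'}$ for all $S\in\Sigma_R$. By Lemma 5.5, the upper limit in the theorem is at most $-\Pi(R')$. Let $R'\downarrow R$ and use Theorem 3.1. $\square$

Unlike the case $k>1$, the optimal rate requires a nonlinear estimator.

**Proposition 4.2** *Let $R$ be admissible. There is a constant $C$, depending on $\Sigma_R$, such that for large $T$, all $h_0\in L^2$ and all bounded linear operators $H$ on $L^2$,*
$$\sup_{S\in\Sigma_R}\mathcal R_T(h_0+f_T^\circ+Hf_T^\circ,\,S)\ge-C\,\frac{g(\log T)}{T^2\log T}.$$

**Proof:** Here all constants may depend on $\Sigma_R$. Let $S_1$ be the trend chosen in the proof of Lemma 5.5, and $f_1=f_{S_1}$. For small $c$, all members of
$$\mathcal F=\Big\{f_1(1+z):\ \int f_1z=0,\ |z|\le c,\ |z'|\le cw\Big\}$$
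are invariant densities of trends in $\Sigma_R$. Let $d=\sup_{f\in\mathcal F}\|h_0+Hf\|$ be the largest bias, and choose $f=f_S\in\mathcal F$ with bias at least $d/2$.

Suppose that $u$ has compact support, $|u|\le w$ and $|Ju|\le1$. Lemma 5.1(d) shows that $\partial_uf\in C(\mathcal F-f_1)$, so
$$\|H\partial_uf\|\le Cd .\tag{4.7}$$

Take an integer $A_1\asymp(\log T)^{1/(1+\nu)}$ with $\int_{|x|>A_1}f_1\le T^{-2}$. Then $\Lambda:=\int_{-A_1}^{A_1}w^{-2}\asymp g(\log T)/\log^3T$. Define $\tilde\psi$ and $\Xi$ as in Section 3, using dyadic cells of length $\asymp1/T$ in $[-A_1,A_1]$. We have $\int\|\psi-\tilde\psi\|^2f\le C/T$.

Differentiating $\mathbb E_Sf_T^\circ=f_S$ gives $\mathbb E_S[f^\circ_T\,\partial_j\log p_\theta]=\partial_jf$. Expand the mean squared distance between the centred estimator and $\Xi/T$, and use (3.3). This gives
$$\mathcal R_T\ge\frac{d^2}4+\frac2T\sum_j\langle H\partial_jf,\Psi e_j\rangle-\frac C{T^2}.$$

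We evaluate the trace in the Haar basis. The indicators of the unit intervals contribute $O(dA_1)$. For the $\pm1$-valued Haar functions $h_I$ of one scale, put $c_I=\min(w_I,|I|^{-1})$. With independent random signs $\epsilon_I$, the contribution of this scale is the mean of $\langle H\partial_uf,\Psi\tilde u\rangle$, where
$$u=\sum_I\epsilon_Ic_Ih_I,\qquad\tilde u=\sum_I\frac{\epsilon_Ih_I}{c_I|I|}.$$
The function $u$ satisfies the conditions of (4.7). Lemma 5.1 gives $\|\Psi h_I\|\le C\min(|I|,\ |I|^{3/2}+|I|^2w_I)$. Hence the mean of $\|\Psi\tilde u\|^2$ is at most
$$C\sum_I\big(|I|w_I^{-2}+|I|^2\big)\le C(\Lambda+A_1|I|).$$
Summing over scales, the trace is $O(d\Lambda^{1/2}\log T)$. Minimising over $d$ gives $\mathcal R_T\ge-CT^{-2}\Lambda\log^2T$. $\square$

**Remark 4.3** We have no closed form for $\kappa$. By Lemma 5.3(a), every $\lambda_N$ bounds it from above. For example, $\lambda_2(1,1)=\pi^2/48$ gives $\kappa_0\le\pi^2/(12\log^32)$. The estimator (4.2) requires eigenfunctions in high dimension, and we make no claim about its computational cost.

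## 5 Proofs of technical lemmas

**Lemma 5.1** *The following statements hold uniformly in $S\in\Sigma$.*

*(a) $|\log f-U_S|\le C$. If $x$ lies between $0$ and $y$, then $f(y)\le Cf(x)e^{-2\gamma_*|y-x|}$.*

*(b) $|\psi_x(y)|+\|\psi(y)\|\le C$. Moreover $|\psi_x(y)|\le Cf(x)$ unless $y$ lies between $0$ and $x$.*

*(c) Let $I$ be an interval with $|I|\le1$, let $y,y'\in I$, and let $u\in L^2$ be supported in $I$ with $\int u=0$. Then*
$$\|\psi(y)-\psi(y')\|\le C|I|^{1/2}w_I,\qquad\|\Psi u-2Ju\|\le C|I|^{1/2}w_I\|Ju\| .$$

*(d) For bounded compactly supported $u$, let $\partial_u$ be the derivative along $S+tu$ at $t=0$. Then*
$$\partial_uf=2f\cdot\Big(Ju-\int fJu\Big)=\Psi(uf),\qquad\|\partial_u\psi(y)\|\le C\int|u| .$$

**Proof:** Part (a) follows from the sign condition and the local boundedness of $S$. It implies $1-F(y)\le Cf(y)$ and $\int_y^\infty f^2\le Cf(y)^2$ for $y\ge0$, with symmetric bounds for $y\le0$. These give (b).

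For $y<y'$,
$$\psi(y')-\psi(y)=-2\cdot1_{[y,y')}+\int_y^{y'}\chi(z)\,dz,\qquad\chi(z)=2f-2S(z)\psi(z),$$
and $\|\chi(z)\|\le Cw(z)$. Integration by parts gives $\Psi u=2Ju-\int Ju(z)\chi(z)\,dz$. This proves (c).

The first formula in (d) is direct differentiation, and the second follows from Fubini's theorem. They show that $|\partial_u\log f|\le2\int|u|$. The same bound then holds for $\log F$ and $\log(1-F)$. Hence $|\partial_u\psi_x(y)|\le6|\psi_x(y)|\int|u|$. $\square$

**Lemma 5.2** *Let $M_t=\int_0^t\psi(X_s)\,dW_s$ and $D_t=\int_{X_0}^{X_t}\psi(y)\,dy$. Then*
$$L_t-tf=M_t-D_t,\qquad\mathbb E\|L_t-tf\|^2=t\mathcal R(S)-\mathbb E\|D_t\|^2,\qquad\mathbb E\|D_t\|^2\le C .$$
*For all $n\ge2$, $t>0$ and $x\in\mathbb R$,*
$$\big(\mathbb E|L_t(x)-tf(x)|^n\big)^{1/n}\le C_n(1+|x|)(1+tf(x))^{1/2}.\tag{5.1}$$

**Proof:** The first identity is the classical representation [12]. It is the Itô–Tanaka formula for a primitive of $\psi_x$, whose image under the generator is $f(x)$ minus the Dirac mass at $x$. By Lemma 5.1, $\|D_t\|$ and $D_t(x)$ have uniformly bounded moments of all orders.

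The stationary process is reversible. Time reversal preserves $L_t$ and changes the sign of $D_t$, so $\mathbb E\langle L_t-tf,D_t\rangle=0$. Since $\mathbb E\|M_t\|^2=t\mathcal R(S)$, the second identity follows.

For (5.1), let $x\ge0$ and
$$Q=\sup_{0\le y\le x}\frac{(\mathbb EL_t(y)^n)^{1/n}}{1+tf(y)}.$$
This is finite because $\psi$ is bounded. By Lemma 5.1(b), for $0\le z\le x$ the bracket of $M_t(z)$ is at most
$$Ctf(z)+C\int_0^z\frac{f(z)}{f(y)}L_t(y)\,dy .$$
Here $f(z)/f(y)\le C$, so the $L^n(\mathbb P)$ norm of the bracket is at most $C(1+tf(z))(1+xQ)$. By the Burkholder–Davis–Gundy inequality, the left side of (5.1) at $z$ is at most $C_n(1+tf(z))^{1/2}(1+xQ)^{1/2}$. Thus $Q\le1+C_n(1+xQ)^{1/2}$, which gives $Q\le C_n(1+x)$ and then (5.1). The case $x<0$ is symmetric. $\square$

We use three published results.

* Brascamp and Lieb [5, Section 6]: on bounded open convex sets, the principal Dirichlet eigenfunction of the Laplacian is log-concave, and $\lambda(tK+(1-t)K')\le t\lambda(K)+(1-t)\lambda(K')$. A linear change of variables extends both statements to $\mathcal A$.
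* Royen [16]: a centred Gaussian measure satisfies $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$ for closed symmetric convex sets $E,E'$.
* Talagrand [18]: the left side of (1.2) is at least $c\,\varepsilon^{-2}\log^3(1/\varepsilon)$ for small $\varepsilon$.

**Lemma 5.3** *(a) The limit (1.1) exists, and $4\lambda_N\ge\kappa\log^3N$ for all $N$. The function $\kappa$ is symmetric, convex, nonincreasing in each argument, and homogeneous of degree $-2$.*

*(b) There are $\varphi\in C_c^\infty(K_N((0,1);p,q))$ with $\int\varphi^2=1$ such that $\mathcal E(\varphi)\le(\frac14\kappa(p,q)+o(1))\log^3N$ and $\|\theta\|=o(1)$ on the support of $\varphi$. Both estimates hold as $N\to\infty$, locally uniformly in $p,q>0$.*

*(c) Relation (1.2) holds, and $\kappa(p,q)\ge4\kappa_0/(p+q)^2>0$.*

**Proof:** (a) There is an orthogonal decomposition $V_{NN'}((0,1))=V_N((0,1))\oplus\bigoplus_IV_{N'}(I)$, where $I$ runs over the $N$ coarse cells. Take a product of normalised test functions. Use the bounds $t(p,q)$ on the first summand and $(1-t)(p,q)$ on the others. The energies add, because $\int\varphi\nabla\varphi=0$ for each factor. Hence
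$$\lambda_{NN'}\le t^{-2}\lambda_N+(1-t)^{-2}\lambda_{N'} .$$
Optimising over $t$ gives $\lambda_{NN'}^{1/3}\le\lambda_N^{1/3}+\lambda_{N'}^{1/3}$. By Fekete's lemma, $\lambda_{2^n}^{1/3}/n$ converges to its infimum.

Each $\lambda_N$ has the four listed properties, convexity by [5]. They pass to the limit, and convexity makes the convergence locally uniform.

(b) For $N=2^n$, split $n$ into $\lfloor\sqrt n\rfloor$ nearly equal integers $n_i$. Iterate the product construction, with the bounds $(n_i/n)(p,q)$ in the $i$th layer. The energy can be made arbitrarily close to
$$\sum_i(n/n_i)^2\lambda_{2^{n_i}}=\big(\tfrac14\kappa+o(1)\big)\log^3N .$$
The layers are orthogonal, so $\|\theta\|^2\le\max(p,q)^2\sum_i(n_i/n)^2\to0$.

(c) By scaling, the probability in (1.2) is the probability $P_t$ that $|\mathbb W|\le1$ on $[0,t]\times[0,1]$, where $t=\varepsilon^{-2}$. Take $N\asymp t\log^{3/2}t$, and let $Z_s$ be the projection of $\mathbb W(s,\cdot)$ on $V_N((0,1))$. This is a Brownian motion with generator $\mathcal A/2$.

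The difference $\mathbb W-Z$ is the sum of the spatial mean of $\mathbb W$ and the deviation of $\mathbb W$ from its cell averages. The mean stays in $[-\eta,\eta]$ with probability at least $e^{-C_\eta t}$. The deviation leaves that interval with probability at most $CNe^{-c\eta^2N/t}\to0$. Applying [16] in both directions gives
$$e^{-C_\eta t}\,\mathbb P(\sup|Z|\le1-2\eta)\le P_t\le e^{C_\eta t}\,\mathbb P(\sup|Z|\le1+2\eta).$$

Let $K=K_N((0,1);p,p)$ and $\lambda=\lambda_N(p,p)$. The probability that $Z$ stays in $K$ until time $t$ is at least $e^{-\lambda t/2}$. Indeed, the eigenfunction is even and log-concave, hence maximal at $0$.

The same probability is at most $e^{-\lambda(t-1)/2}$ times the volume of $K$ times the maximum density of $Z_1$. Since $\|Ju\|\ge\|u\|/(\sqrt{12}N)$ on $V_N((0,1))$, the product of the last two factors is at most $e^{O(N\log N)}=e^{o(t\log^3t)}$.

Letting $\eta\to0$, we find that $-\log P_t/(t\log^3t)\to\kappa_0/8$. By [18], $\kappa_0>0$, and (1.2) follows. Finally, symmetry and convexity give $\kappa(p,q)\ge\kappa(\frac{p+q}2,\frac{p+q}2)$. $\square$

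**Lemma 5.4** *Let $S,S'\in\Sigma$ and $\delta\le c\eta$, with $c$ small enough. Suppose that $\|(S'-S^\eta)1_B\|\le\frac\eta4w_B\delta^{1/2}$ for every block. Then, for every block,*
$$\sup_BU_{S'}\le(1-\eta)\inf_BU_S+C .$$
*Moreover $\|f'_{S'}-f'_*\|\le\|f'_S-f'_*\|+\omega(\eta)$, where $\omega(\eta)\to0$ as $\eta\to0$ and $\omega$ depends only on $\Sigma$ and $f_*$.*

**Proof:** Put $\Omega(x)=\int_0^{|x|}w$ and $S_0=(a+b)/2$. Then $U_{S_0}\le C-\Omega$ and
$$S^\eta=(1-\eta)\big(S+w(\bar r-r)\big)+\eta S_0 .$$
The integral $\int_0^xw(\bar r-r)$ is $O(\delta(1+\Omega(x)))$, and so is the oscillation of $U_S$ on the block containing $x$. Also $|U_{S'}-U_{S^\eta}|\le\frac\eta2\Omega+C\delta(1+\Omega)$. The term $-\eta\Omega$ absorbs these errors, which proves the first claim.

On each compact interval, $S'-\bar S$ is $O(\eta)$ in $L^2$ and $U_{S'}-U_S$ is $O(\eta)$ uniformly. All invariant densities in the class, and their derivatives, are bounded by $Cwe^{-2\gamma_*|x|}$. Therefore
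$$f'_{S'}-\overline{f'_S}=2S'f_{S'}-2\overline{Sf_S}\to0\quad\text{in }L^2$$
as $\eta\to0$, uniformly in $S,S',\delta$. Also $\overline{f_*'}\to f_*'$ in $L^2$. The second claim follows because block averaging is a contraction. $\square$

**Lemma 5.5** *For admissible $R$ we have $4\Phi_R(\ell)\sim\Pi(R)g(\ell)$ as $\ell\to\infty$, and $0<\Pi(R)<\infty$. The function $\Pi$ is continuous at every finite admissible $R$.*

**Proof:** Write $\varkappa(r)=\kappa(r,1-r)$, so that $\kappa(S-a,b-S)=w^{-2}\varkappa(r)$. The function $\varkappa$ is convex and symmetric about $1/2$, where it takes its minimum $4\kappa_0$.

By Lemma 5.1(a), the map $S\mapsto f'_S$ is continuous on $\Sigma$ from $L^2_{\rm loc}$ to $L^2$. Changing $S$ outside $[-K,K]$ changes $f_S'$ by $o(1)$ in $L^2$ as $K\to\infty$, uniformly in $S$. We can therefore choose $S_1=a+wr_1$ satisfying the Sobolev constraint strictly, with $r_1$ bounded away from $0$ and $1$, and $r_1=1/2$ outside a compact set.

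*The case $\nu>1/2$.* Let $\Gamma(S)=\int w^{-2}\varkappa(r)$, so that $\Pi(R)=4\inf_{\Sigma_R}\Gamma$. We have $\Gamma(S_1)<\infty$ and $\Gamma\ge4\kappa_0\int w^{-2}$, with equality for $r\equiv1/2$.

The density $f=(1-t)f_S+tf_{S_1}$ has trend $(1-z)S+zS_1$, where $z=tf_{S_1}/f\le1$. As $t\to0$, $z\to0$ on compact sets, uniformly in $S$. By convexity and dominated convergence, this mixture increases $\Gamma$ by at most $o(1)$, uniformly in $S$. For fixed $t$ it maps $\Sigma_{R+\eta}$ into $\Sigma_{R-\eta}$ when $\eta$ is small. This proves continuity at finite $R$.

Since $U_S\le C$, we have $4\Phi_R(\ell)\le(\ell+C)^3\Pi(R)$. Conversely, $\Phi(S,\ell)\ge(\ell-C_K)^3\int_{-K}^Kw^{-2}\varkappa(r)$. Replace $r$ by $1/2$ outside $[-K,K]$ and use the continuity just proved. This shows that the last integral is at least $\Pi(R)/4-o(1)$ as $K\to\infty$, uniformly on $\Sigma_R$.

*Reduction for $\nu\le1/2$.* Replacing $S$ by $S_1$ on a large fixed interval gives
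$$\Phi_\infty(\ell)\le\Phi_R(\ell)\le\Phi_\infty(\ell+O(1))+O(\ell^3).$$
Since $g(\ell)/\ell^3\to\infty$, it suffices to treat $R=\infty$.

*The case $\nu=1/2$.* Here $w^{-2}\sim C_*^{-2}|x|^{-1}$. For $r\equiv1/2$ the integrand of $\Phi$ vanishes when $|x|>C\ell^{2/3}$. On the other hand, $U_S=o(\ell)$ for $|x|\le(\ell/\log\ell)^{2/3}$, uniformly in $S$. The resulting upper and lower bounds are both equivalent to $4\kappa_0\cdot\frac43C_*^{-2}\ell^3\log\ell$.

*The case $0\le\nu<1/2$.* The problem splits into two identical problems on half-lines. Put $x=\ell^{1/(1+\nu)}y$ and $z(y)=1-r(x)$. Let $\gamma_0=\gamma_*1\{\nu=0\}$ and $w_0(y)=C_*y^\nu-\gamma_0$. Define
$$\Gamma_t=\inf_{0\le z\le1}\int_0^\infty w_0^{-2}\varkappa(z)\Big(t-2\int_0^y(\gamma_0+zw_0)\Big)_+^3dy .$$
Scaling gives $\Gamma_t=t^{(4+\nu)/(1+\nu)}\Gamma_1$. Taking $z\equiv1/2$ shows that $\Gamma_1<\infty$, and $\varkappa\ge4\kappa_0$ shows that $\Gamma_1>0$.

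In both the original and the limiting problem, replacing $z$ by $\max(z,1/2)$ does not increase the integral. We may thus assume $z\ge1/2$. For $t\le2$, all integrands then vanish beyond a fixed point $y_1$.

Fix a small $y_0>0$. Setting $z=1/2$ on $[0,y_0]$ makes the normalised contribution of this interval $O(y_0^{1-2\nu})$. It shifts the normalised quantity under the cube by $O(y_0)$. On $[y_0,y_1]$, uniformly in $z$,
$$\frac{w(x)}{\ell^{\nu/(1+\nu)}w_0(y)}\to1,\qquad\frac{U_S(x)}\ell+2\int_0^y(\gamma_0+zw_0)\to0 .$$
Hence all limit points of $\Phi_\infty(\ell)/(2g(\ell))$ lie between $\Gamma_{1-Cy_0}-Cy_0^{1-2\nu}$ and $\Gamma_{1+Cy_0}+Cy_0^{1-2\nu}$. Letting $y_0\to0$ gives $4\Phi_\infty(\ell)\sim8\Gamma_1g(\ell)$.

With $s=\gamma_0+zw_0$, this is the tabulated constant for $\nu>0$. For $\nu=0$, use the identity $\int_0^\infty s(y)(1-2\int_0^ys)_+^3dy=1/8$. It gives $8\Gamma_1\ge\inf_s\kappa(s-\gamma_*,C_*-s)/s$, and constant functions $s$ give the reverse inequality. $\square$

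**Lemma 5.6** *Let $u_1,\dots,u_n$ be bounded and compactly supported, let $\tau_l\ge1$, and put $\rho^t_\tau=\min(1,L_t/\tau)$. Then*
$$Y^t_{\tau_l}(u_l)=\int u_lS\rho^t_{\tau_l}+Z^t_l,\tag{5.2}$$
*where $Z_l$ is a continuous martingale with bracket $\tau_l^{-1}\int u_l^2\rho_{\tau_l}^t$. The vector $Y=(Y^\infty_{\tau_l}(u_l))_l$ is Gaussian, with means $\langle u_l,S\rangle$ and covariances $\langle u_l,u_m\rangle/\max(\tau_l,\tau_m)$. If $z$ is bounded and Borel, and $H$ is smooth and bounded with bounded gradient, then*
$$\mathbb E\Big[H(Y)\int_0^Tz(X_t)\,dW_t\Big]=\sum_l\mathbb E\Big[\partial_lH(Y)\int u_l\,z\,\rho^T_{\tau_l}\Big].\tag{5.3}$$

**Proof:** The extended occupation formula [15, Exercise VI.1.15] states that $\int_0^th(s,X_s)\,ds=\int dx\int_0^th(s,x)\,d_sL_s(x)$. It gives
$$\int_0^tu(X_s)1\{L_s(X_s)<\tau\}\,ds=\tau\int u\rho_\tau^t ,$$
and hence (5.2). By (5.1), $\rho_\tau^t(x)\uparrow1$ almost surely for each $x$. The terminal brackets of the $Z_l$ are therefore deterministic and equal to the stated covariances.

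For $\xi\in\mathbb R^n$, the stochastic exponential $E_t$ of $\mathrm i\,\xi\cdot Z^t$ is a bounded martingale, and $E_\infty$ is a deterministic multiple of $e^{\mathrm i\xi\cdot Y}$. The equality $\mathbb EE_\infty=1$ proves that $Y$ is Gaussian, as in [2]. Next,
$$\mathbb E\Big[E_\infty\int_0^Tz(X_t)\,dW_t\Big]=\sum_l\frac{\mathrm i\xi_l}{\tau_l}\,\mathbb E\int_0^TE_t\,(u_lz)(X_t)\,1\{L_t(X_t)<\tau_l\}\,dt .$$
By the martingale property we may replace $E_t$ by $E_\infty$ on the right. The occupation formula then gives (5.3) for $H(y)=e^{\mathrm i\xi\cdot y}$. Fourier inversion extends it to $C_c^\infty$, and truncation to the stated class. $\square$

**Lemma 5.7** *For fixed $\varepsilon$, the functions $G_\alpha$ and their first derivatives are bounded by a power of $T$, uniformly in $\alpha$.*

**Proof:** We have $N\le2T^2$ and $\delta\|u\|/(\sqrt{12}N)\le\|Ju\|\le\|u\|$ on $V_N(B)$. Hence a linear change of variables, polynomially bounded together with its inverse, turns $\mathcal A$ into the Laplacian. In the new variables, the support of $\zeta_\alpha$ is at distance at least $d=\varepsilon w_B(\delta/N)^{1/2}$ from the boundary of the domain.

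Let $\lambda$ be the eigenvalue. The function $\varphi_\alpha(y)e^{t\sqrt\lambda}$ is positive and harmonic in its $N$ variables $(y,t)$. The gradient estimate for positive harmonic functions gives
$$\lambda+|\nabla\log\varphi_\alpha|^2\le N^2/d^2$$
on the support of $\zeta_\alpha$. The left side is minus the trace of the Hessian of $\log\varphi_\alpha$. This Hessian is negative semidefinite, so its norm obeys the same bound. Finally, $\nabla\zeta_\alpha$ is polynomially bounded by construction. $\square$
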